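# A Short Proof of Necessary Conditions for an Extremum in 2-Regular Problems

Claude

*Autonomous unpublished manuscript*

Given Banach spaces $X$ and $Y$, a closed convex set $Q\subset Y$, and smooth mappings $f\colon X\to\mathbf R$ and $F\colon X\to Y$, we study a local solution $\bar x$ of the problem

$$f(x)\to\min,\qquad x\in D=F^{-1}(Q).\tag{1}$$

The classical first- and second-order multiplier rules [1, Chapter 3] require the Robinson condition

$$0\in\operatorname{int}\bigl(F(\bar x)+\operatorname{im}F'(\bar x)-Q\bigr).\tag{2}$$

For equality constraints, Avakov [2, 3] replaced (2) by 2-regularity in a direction $h$, and the usual Lagrangian by

$$L_2(x,h,\lambda^1,\lambda^2)=f(x)+\langle\lambda^1,F(x)\rangle+\langle\lambda^2,F'(x)h\rangle .\tag{3}$$

Izmailov [4] treated inequality constraints. For an arbitrary closed convex $Q$, necessary conditions in 2-regular critical directions were announced by Avakov, Arutyunov, and Izmailov [5] and developed in [6, 7]. The approach of [5] rests on an estimate of the distance to $D$. This yields conditions in primal form, and the multiplier rules are a further step.

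This note proves Theorems 1–4 of [5] in arbitrary Banach spaces, with no added assumptions and with one necessary correction. The support-function term in Theorem 4 of [5] is printed as $\sigma((\lambda^1,\lambda^2),\mathcal T)$ and must read $\sigma((\lambda^1,\frac13\lambda^2),\mathcal T)$. We give a counterexample to the printed formula. We also prove the printed formula when $\lambda^1$ is normal to $Q$, which covers Proposition 1 of [5] and mathematical programming problems. These remarks concern the text of [5] only.

The proof uses one separation argument on a small ball near $\bar x+th$. It gives a single approximate multiplier $\lambda$, of norm $O(1/t)$, and a single inequality, (9) below. The multiplier $\lambda^2$ is a limit of $t\lambda$, and $\lambda^1$ is a limit of $\lambda$ on a subspace. The second-order condition comes from evaluating (9) at one point. No covering theorem, primal optimality condition, or dual of an auxiliary problem is needed. The distance estimate is a by-product and is not used for the multiplier rules.

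Several ingredients have precedents. Combining Ekeland's principle with subdifferential calculus, and viewing optimality as a failure of covering for the pair $(f,F)$, are standard in regularity theory; see Ioffe [8]. Approximate multipliers at points approaching $\bar x$ along a critical direction were used for degenerate problems by Gfrerer [9, 10] and by Benko and Mehlitz [11]. Lemma 2 is a 2-regular analogue of the boundedness of multipliers under (2); see Zowe and Kurcyusz [12].

We write $\sigma(\cdot,S)$ for the support function of a set $S$, $K^\circ$ for the polar of a cone $K$, and $M^\perp$ for the annihilator of a subspace $M$. All the conditions considered are invariant under translations, so we assume throughout that

$$\bar x=0,\qquad f(0)=0,\qquad F(0)=0\in Q.$$

For a convex set $S\ni0$, the radial and normal cones at the origin are $R_S=\operatorname{cone}S$ and $N_S=\{\lambda\mid\sigma(\lambda,S)=0\}$. Note that $\sigma(\cdot,Q)\ge0$ and

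$$\langle\lambda,y\rangle\le\sigma(\lambda,Q)+\|\lambda\|\operatorname{dist}(y,Q)\qquad\forall\lambda\in Y^*,\ y\in Y.\tag{4}$$

Apart from the Hahn–Banach, Banach–Steinhaus, and Banach–Alaoglu theorems and elementary convex calculus, we use only Ekeland's principle [13]: *if $\varphi\ge0$ is continuous on a nonempty closed subset $U$ of a Banach space and $\kappa>0$, then some $v\in U$ minimizes $\varphi(\cdot)+\kappa\|\cdot-v\|$ over $U$.*

## 2-REGULARITY, APPROXIMATE MULTIPLIERS, AND THE CONTINGENT CONE

From now on, $F'$ exists and is Lipschitz continuous near $0$, and $F''(0)$ exists. All derivatives are in the Fréchet sense. These requirements follow from the standing assumptions of [5]. For a given $h\in X$, put

$$A=F'(0),\qquad B=F''(0)[h,\cdot\,].$$

**Definition 1** [5]. A direction $h$ is *2-regular* (for $F$ at $0$ with respect to $Q$) if

$$0\in\operatorname{int}\bigl(\operatorname{im}A+B(A^{-1}(Q))-Q\bigr).\tag{5}$$

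We call a linear subspace $M\subset Y$ *admissible* if $\operatorname{im}A\subset M\subset\operatorname{im}A-R_Q$. For example, $\operatorname{im}A$ is admissible, although it need not be closed. Every element $m$ of an admissible $M$ has the form

$$m=A\xi-sq,\qquad \xi\in X,\quad s>0,\quad q\in Q\cap M,\tag{6}$$

where $q\in M$ because $m,A\xi\in M$. For $\lambda\in M^*$, we write $A^*\lambda=\lambda\circ A$.

The first lemma is a separation theorem for nearly affine images of convex sets.

**Lemma 1.** *Let $Z$ be a Banach space, and let $U\subset X$ and $C\subset Z$ be nonempty closed convex sets, with $U$ bounded. Let $G\colon U\to Z$ differ from a continuous linear operator $S$ by a mapping with Lipschitz constant $\kappa>0$, and suppose that $G(U)\cap C=\varnothing$.*

*Then there is $\zeta\in Z^*$ with $\|\zeta\|=1$ and*

$$\sigma(\zeta,C)\le\langle\zeta,G(x)\rangle+3\kappa\operatorname{diam}U\qquad\forall x\in U.$$

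**Proof.** By Ekeland's principle, some $v\in U$ minimizes $\operatorname{dist}(G(x),C)+\kappa\|x-v\|$ over $U$. The continuous convex function

$$\operatorname{dist}\bigl(G(v)+S(x-v),C\bigr)+2\kappa\|x-v\|$$

majorizes this function on $U$ and agrees with it at $v$, so it too is minimized over $U$ at $v$. The convex sum and chain rules give a subgradient $\zeta$ of $\operatorname{dist}(\cdot,C)$ at $G(v)$ with $\langle\zeta,S(x-v)\rangle\ge-2\kappa\|x-v\|$ on $U$. Hence

$$\langle\zeta,G(v)\rangle\le\langle\zeta,G(x)\rangle+3\kappa\|x-v\|\qquad\forall x\in U.$$

The subgradient inequality gives $\|\zeta\|\le1$ and $\langle\zeta,G(v)-c\rangle\ge\operatorname{dist}(G(v),C)>0$ for all $c\in C$. Thus $\|\zeta\|=1$ and $\sigma(\zeta,C)\le\langle\zeta,G(v)\rangle$. ∎

Condition (5) enters the proofs only through the next lemma.

**Lemma 2.** *Let $h$ be 2-regular and $M$ be admissible. For $(\lambda,\mu)\in M^*\times Y^*$, put*

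$$p(\lambda,\mu)=\|A^*\lambda+B^*\mu\|+\|A^*\mu\|+\sigma(\lambda,Q\cap M)+\sigma(\mu,Q).$$

*Then $\|\mu\|\le c\,p(\lambda,\mu)$ for some constant $c>0$. If $M$ is closed, then $c$ can be chosen so that also $\|\lambda\|\le c\,p(\lambda,\mu)$.*

**Proof.** By homogeneity, it suffices to bound $\mu$ and $\lambda$ on the set $\{p\le1\}$. By (5), each $y\in Y$ near $0$ equals $Ax+B\xi-q$ for some $x,\xi\in X$ with $A\xi\in Q$ and some $q\in Q$. On $\{p\le1\}$, we therefore have

$$\langle\mu,y\rangle=\langle A^*\mu,x\rangle+\langle A^*\lambda+B^*\mu,\xi\rangle-\langle\lambda,A\xi\rangle-\langle\mu,q\rangle\ge-\|x\|-\|\xi\|-1.$$

The same applies to $-y$. So the functionals $\mu$ are bounded pointwise, and hence in norm by the Banach–Steinhaus theorem.

It follows that the functionals $A^*\lambda$ are bounded. For $m\in M$, (6) gives $\langle\lambda,m\rangle\ge-\|A^*\lambda\|\|\xi\|-s$. If $M$ is closed, the Banach–Steinhaus theorem on $M$ now bounds $\lambda$. ∎

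The following lemma is the source of all three theorems below. In the proofs, we often omit the index $k$ and discard finitely many terms of a sequence.

**Lemma 3.** *Let $h$ be 2-regular, $t_k\to0+$, and*

$$z_k=t_kh+o(t_k),\qquad 0<\rho_k=o(t_k),\qquad \operatorname{dist}(F(z_k),Q)=o(t_k\rho_k).\tag{7}$$

*Let $U_k$ be the closed ball with center $z_k$ and radius $\rho_k$. Let $a\in X^*$ and $\alpha_k\in\mathbf R$. Suppose that the affine functions $\ell_k(x)=\langle a,x\rangle+\alpha_k$ satisfy $\ell_k>0$ on $D\cap U_k$ and $\limsup\ell_k(z_k)/\rho_k\le0$.*

*Then there are $\lambda_k\in Y^*$ such that*

$$\|\lambda_k\|=O(1/t_k),\qquad \|a+A^*\lambda_k+t_kB^*\lambda_k\|\to0,\qquad\sigma(\lambda_k,Q)\to0,\tag{8}$$

*and, uniformly in $x\in U_k$,*

$$\sigma(\lambda_k,Q)\le\ell_k(x)+\langle\lambda_k,F(x)\rangle+O(\rho_k^2/t_k).\tag{9}$$

**Proof.** Give $\mathbf R\times Y$ the maximum norm. Apply Lemma 1 on $U$ with $G=(t\ell,F)$, $C=(-\infty,0]\times Q$, $S=G'(z)$, and $\kappa=O(\rho)$. Write $\zeta=(\nu,t\lambda)$. Since $\sigma(\zeta,C)$ is finite, $\nu\ge0$. Thus $\nu+t\|\lambda\|=1$ and

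$$\sigma(\lambda,Q)\le\nu\ell(x)+\langle\lambda,F(x)\rangle+O(\rho^2/t)\qquad\forall x\in U.\tag{10}$$

Substitute $F(x)=F(z)+F'(z)(x-z)+O(\rho^2)$ and take the infimum over $U$. Using (4) and (7), we get

$$\sigma(\lambda,Q)+\rho\|\nu a+F'(z)^*\lambda\|\le\langle\lambda,F(z)\rangle+o(\rho)\le\sigma(\lambda,Q)+o(\rho).\tag{11}$$

Since $F'(z)=A+tB+o(t)$, it follows that $\|\nu a+A^*\lambda+tB^*\lambda\|\to0$. In particular, $A^*\lambda$ is bounded, and the first inequality in (11) gives

$$0\le\sigma(\lambda,Q)\le\langle A^*\lambda,z\rangle+O(t)\to0.$$

Now Lemma 2 with $M=\operatorname{im}A$ yields

$$1-\nu=\|t\lambda\|\le c\,p(\lambda|_M,t\lambda)\le c\,\nu\|a\|+o(1).$$

So $\nu$ stays bounded away from zero, and the functionals $\lambda/\nu$ satisfy (8) and (9). ∎

Following [5], let $H_2$ be the set of $h\in X$ for which there are $t_k\to0+$ and $x^k\to0$ with

$$\operatorname{dist}\bigl(t_kAh+t_kAx^k+\tfrac12t_k^2F''(0)[h,h],\,Q\bigr)=o(t_k^2).$$

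By Taylor's formula at $z_k=t_k(h+x^k)$, we have $h\in H_2$ if and only if there are sequences with

$$t_k\to0+,\qquad z_k=t_kh+o(t_k),\qquad\operatorname{dist}(F(z_k),Q)=o(t_k^2).\tag{12}$$

Let $\bar H_2$ be the set of 2-regular directions in $H_2$. The contingent cone $T_D$ of $D$ at $0$ consists of those $h$ for which $\operatorname{dist}(t_kh,D)=o(t_k)$ along some sequence $t_k\to0+$.

**Theorem 1** [5, Lemma 1 and Theorem 1]. *If $h$ is 2-regular, then there is $c>0$ such that*

$$\operatorname{dist}(t\tilde h,D)\le c\operatorname{dist}(F(t\tilde h),Q)/t$$

*for all $\tilde h$ near $h$ and all small $t>0$. Moreover, $\bar H_2\subset T_D\subset H_2$.*

**Proof.** If the estimate fails, there are $t_k\to0+$ and $z_k=t_kh+o(t_k)$ with

$$r_k:=\operatorname{dist}(z_k,D)>k\operatorname{dist}(F(z_k),Q)/t_k.$$

Since $r_k\le\|z_k\|=O(t_k)$, the radii $\rho_k=r_k/\sqrt k$ satisfy (7), and $D\cap U_k=\varnothing$ for $k\ge2$. So Lemma 3 applies to the constant functions $\ell_k=-\rho_k$. Inequality (9) at $x=z_k$, together with (4), gives $\rho_k\le o(\rho_k)$, a contradiction.

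For $h\in\bar H_2$, the estimate and (12) give $\operatorname{dist}(z_k,D)=o(t_k)$, so $h\in T_D$. For $h\in T_D$, (12) holds with $z_k\in D$. ∎

## FIRST-ORDER NECESSARY CONDITIONS

Let $f$ be differentiable at $0$, and put $a=f'(0)$. The 2-regular critical directions form the set

$$\bar C_2=\{h\in\bar H_2\mid\langle a,h\rangle\le0\}.$$

**Theorem 2** [5, Theorems 2 and 3]. *Suppose that $0$ is a local solution of (1) and $h\in\bar C_2$.*

*Then there is $\lambda^2\in Y^*$ such that*

$$-a-B^*\lambda^2\in\bigl(A^{-1}(R_Q)\bigr)^\circ,\qquad A^*\lambda^2=0,\qquad\lambda^2\in N_Q.\tag{13}$$

*With this same $\lambda^2$, for every closed admissible $M$, there is $\lambda^1\in Y^*$ such that*

$$a+A^*\lambda^1+B^*\lambda^2=0,\qquad A^*\lambda^2=0,\qquad\lambda^1\in N_{Q\cap M},\qquad\lambda^2\in N_Q.\tag{14}$$

The first equality in (14) is $\frac{\partial L_2}{\partial x}(0,h,\lambda^1,\lambda^2)=0$.

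**Proof.** Take $t_k$ and $z_k$ from (12). Choose $\varepsilon_k\to0+$ so slowly that

$$\operatorname{dist}(F(z),Q)\le\varepsilon^2t^2,\qquad\langle a,z\rangle\le\varepsilon^2t,\qquad f(x)<\langle a,x\rangle+\varepsilon^2t\ \text{ for }\|x-z\|\le t.$$

Since $f\ge0$ on $D$ near $0$, Lemma 3 applies with $\rho=\varepsilon t$ and $\ell(x)=\langle a,x\rangle+\varepsilon^2t$. The rest of the proof uses only (8).

Pass to a subnet along which $t_k\lambda_k$ converges weakly\* to some $\lambda^2$. By (8), $A^*\lambda_k$ is bounded and $\sigma(t_k\lambda_k,Q)\to0$. Hence $A^*\lambda^2=0$ and $\lambda^2\in N_Q$. If $A\xi=sq$ with $s\ge0$ and $q\in Q$, then

$$\langle-a-B^*\lambda^2,\xi\rangle=\lim\langle\lambda_k,A\xi\rangle\le s\lim\sigma(\lambda_k,Q)=0.$$

This proves (13).

Let $M$ be closed and admissible. By (8), $p(\lambda_k|_M,t_k\lambda_k)$ is bounded, so $\lambda_k|_M$ is bounded by Lemma 2. Along a further subnet, $\lambda_k|_M$ converges weakly\* to some $\lambda^1\in M^*$. Extend $\lambda^1$ to $Y$ by the Hahn–Banach theorem. Passing to the limit in (8) gives (14). ∎

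Under (2), the subspace $M=Y$ is admissible and (14) forces $\lambda^2=0$, so we recover the classical multiplier rule.

## SECOND-ORDER NECESSARY CONDITIONS

Now let $f$ be twice and $F$ three times differentiable at $0$. Denote by $T^3(h;M)$ the set of pairs $(w^1,w^2)\in(Bh+M)\times Y$ for which there are $t_k\to0+$ and $x^k\to0$ such that

$$y_k:=t_kAh+\tfrac12t_k^2(w^1+Ax^k)+\tfrac16t_k^3w^2\quad\text{satisfies}\quad\operatorname{dist}(y_k,Q)=o(t_k^3).\tag{15}$$

This is the set $T_Q^3(F(\bar x),F'(\bar x)h;F'(\bar x);M,F''(\bar x)[h,h])$ of [5].

**Theorem 3** (Theorem 4 of [5], with the corrected coefficient). *Suppose that $0$ is a local solution of (1), $h\in\bar C_2$, $M$ is closed and admissible, and $\mathcal T\subset T^3(h;M)$ is convex.*

*Then there are $\lambda^1,\lambda^2\in Y^*$ satisfying (14) and*

$$\frac{\partial^2L_2}{\partial x^2}\bigl(0,h,\lambda^1,\tfrac13\lambda^2\bigr)[h,h]-\sigma\bigl((\lambda^1,\tfrac13\lambda^2),\mathcal T\bigr)\ge0.\tag{16}$$

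**Proof.** Let $\Lambda$ be the set of pairs $(\lambda^1,\lambda^2)\in M^*\times Y^*$ satisfying (14). It is convex, weakly\* closed, and nonempty by Theorem 2. Since $p=\|a\|$ on $\Lambda$, Lemma 2 shows that $\Lambda$ is weakly\* compact. For $w\in\mathcal T$, define a weakly\* continuous affine function on $\Lambda$ by

$$\Phi_w(\lambda^1,\lambda^2)=f''(0)[h,h]+\langle\lambda^1,Bh-w^1\rangle+\tfrac13\langle\lambda^2,F'''(0)[h,h,h]-w^2\rangle.$$

We need a point of $\Lambda$ at which all the $\Phi_w$ are nonnegative. Any extension of its first component to $Y$ then gives (14) and (16).

First fix one $w\in\mathcal T$, with sequences as in (15), and put $u=th+\frac12t^2x^k$. Taylor's formula gives

$$F(u)-y=\tfrac12t^2(Bh-w^1)+\tfrac16t^3\bigl(F'''(0)[h,h,h]-w^2\bigr)+o(t^3).\tag{17}$$

Write $w^1-Bh=A\xi-sq$ as in (6), and put $z=u+\frac12t^2\xi$ and $\theta=\frac12st^2$. Since $y=O(t)$,

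$$F(z)=F(u)+\tfrac12t^2A\xi+O(t^3)=y+\theta q+O(t^3)=(1-\theta)y+\theta q+O(t^3).$$

By (15) and the convexity of $Q$, $\operatorname{dist}(F(z),Q)=O(t^3)$. Therefore $\rho=t^{7/4}$ satisfies (7). Moreover, $u\in U$ and $\rho^2/t=o(t^2)$.

By Taylor's formula for $f$, we can choose

$$\alpha=\tfrac12t^2f''(0)[h,h]+o(t^2)$$

so that $f(x)<\ell(x):=\langle a,x\rangle+\alpha$ on $U$. Then $\ell>0$ on $D\cap U$. Since $\langle a,h\rangle\le0$, we also have $\ell(z)\le O(t^2)=o(\rho)$ and $\ell(u)\le\alpha+o(t^2)$. So Lemma 3 applies.

By (4) and (15), $\langle\lambda_k,y\rangle\le\sigma(\lambda_k,Q)+o(t^2)$. Hence (9) at $x=u$ gives

$$0\le\tfrac12t^2f''(0)[h,h]+\langle\lambda_k,F(u)-y\rangle+o(t^2).$$

Insert (17) and divide by $\frac12t^2$:

$$0\le f''(0)[h,h]+\langle\lambda_k,Bh-w^1\rangle+\tfrac13\langle t_k\lambda_k,F'''(0)[h,h,h]-w^2\rangle+o(1).$$

As shown in the proof of Theorem 2, (8) implies that $(\lambda_k|_M,t_k\lambda_k)$ has a weak\* cluster point in $\Lambda$. At this point, $\Phi_w\ge0$.

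It remains to apply the usual minimax argument. Suppose that the closed sets $\{\Phi_w\ge0\}\subset\Lambda$, $w\in\mathcal T$, have no common point. By compactness, this is already so for some $w_1,\dots,w_n$. The compact convex set $(\Phi_{w_1},\dots,\Phi_{w_n})(\Lambda)$ then misses $\mathbf R^n_+$. Strict separation gives weights $\beta_i\ge0$ with sum $1$ such that $\sum\beta_i\Phi_{w_i}<0$ on $\Lambda$. But this sum is $\Phi_w$ for $w=\sum\beta_iw_i\in\mathcal T$, contrary to what was just proved. ∎

The inequality printed in [5] is

$$\frac{\partial^2L_2}{\partial x^2}\bigl(0,h,\lambda^1,\tfrac13\lambda^2\bigr)[h,h]-\sigma\bigl((\lambda^1,\lambda^2),\mathcal T\bigr)\ge0.\tag{18}$$

The next statement contains Proposition 1 of [5] in its printed form.

**Proposition 1.** *If the multipliers in Theorem 3 satisfy $\lambda^1\in N_Q$, then they also satisfy (18). They can be chosen with $\lambda^1\in N_Q$ if $M=Y$, or if $R_Q$ is closed and $R_Q^\circ+M^\perp$ is weakly\* closed.*

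**Proof.** Let $\lambda^1\in N_Q$. By (4) and (12), $\langle\lambda^1,Ah\rangle\le0$, so (14) gives

$$\langle\lambda^2,Bh\rangle=-\langle a,h\rangle-\langle\lambda^1,Ah\rangle\ge0.$$

By (6) and (14), $\lambda^2\ge0$ on $M$. Hence $\langle\lambda^2,w^1\rangle\ge0$ for every $w\in\mathcal T$. Then (15) gives

$$\tfrac16t_k^3\langle\lambda^2,w^2\rangle\le\langle\lambda^2,y_k\rangle\le o(t_k^3).$$

Thus $\langle\lambda^2,w^2\rangle\le0$, and (16) implies (18).

The second assertion is immediate for $M=Y$. In the other case, recall that the polar of the intersection of two closed convex cones is the weak\* closure of the sum of their polars. Thus $N_{Q\cap M}=(R_Q\cap M)^\circ=N_Q+M^\perp$. Changing $\lambda^1$ by an element of $M^\perp$ affects neither (14) nor (16). ∎

In general, the coefficient $\frac13$ in the $\sigma$-term of (16) cannot be replaced by any other number.

**Example.** Let $X=Y=\mathbf R^2$ and

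$$f(x)=x_2,\qquad F(x)=\bigl(x_1,\ x_1^2+x_2(x_1-x_2)\bigr),\qquad Q=\{y\mid y_1\ge0,\ y_2\ge y_1^2\}.$$

Then $D=\{x\mid0\le x_2\le x_1\}$, so $0$ is a solution. For $h=(1,0)$, we have $A\xi=(\xi_1,0)$ and $B\xi=(0,2\xi_1+\xi_2)$. Since $\operatorname{im}A+B(\ker A)=Y$, $F(th)\in Q$ for $t>0$, and $\langle a,h\rangle=0$, we have $h\in\bar C_2$.

Take $M=\operatorname{im}A$. The equalities in (14) force $\lambda^2=(0,-1)$ and $\lambda^1=(2,\beta)$ for some $\beta\in\mathbf R$. For every $s\in\mathbf R$, the point $(t+\frac12st^2,\ t^2+st^3)$ lies within $O(t^4)$ of $Q$ as $t\to0+$. Hence $w=((s,2),(0,6s))\in T^3(h;M)$, and, for any $\gamma\in\mathbf R$,

$$\frac{\partial^2L_2}{\partial x^2}\bigl(0,h,\lambda^1,\tfrac13\lambda^2\bigr)[h,h]-\sigma\bigl((\lambda^1,\gamma\lambda^2),\{w\}\bigr)=2\beta-(2s+2\beta-6\gamma s)=(6\gamma-2)s.$$

This is nonnegative for all $s$ only if $\gamma=\frac13$. In particular, (18) fails for $s=-1$.

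In the same example, $\langle\lambda^1,(t,t^2)\rangle>0$ for small $t>0$, so $\lambda^1\notin N_Q$ for every $\beta$. Thus $N_{Q\cap M}$ in (14) cannot in general be replaced by $N_Q$, a point left open in [5].

## REFERENCES

1. J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems* (Springer-Verlag, New York, 2000).
2. E. R. Avakov, Zh. Vychisl. Mat. Mat. Fiz. **25**, 680–693 (1985).
3. E. R. Avakov, Mat. Zametki **45** (6), 3–11 (1989).
4. A. F. Izmailov, Zh. Vychisl. Mat. Mat. Fiz. **34**, 837–854 (1994); Mat. Zametki **66** (1), 89–102 (1999).
5. E. R. Avakov, A. V. Arutyunov, and A. F. Izmailov, Dokl. Math. **73**, 340–343 (2006).
6. E. R. Avakov, A. V. Arutyunov, and A. F. Izmailov, Proc. Steklov Inst. Math. **256**, 2–25 (2007).
7. A. V. Arutyunov, E. R. Avakov, and A. F. Izmailov, Math. Program. **114**, 37–68 (2008).
8. A. D. Ioffe, "Metric Regularity. Theory and Applications: A Survey," arXiv:1505.07920 (2015).
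9. H. Gfrerer, SIAM J. Optim. **18**, 589–612 (2007).
10. H. Gfrerer, Set-Valued Var. Anal. **22**, 79–115 (2014).
11. M. Benko and P. Mehlitz, "On the Directional Asymptotic Approach in Optimization Theory," Math. Program. **209** (2025).
12. J. Zowe and S. Kurcyusz, Appl. Math. Optim. **5**, 49–62 (1979).
13. I. Ekeland, J. Math. Anal. Appl. **47**, 324–353 (1974).
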